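# Training Search versus Decoding Search: A Nearly Tight Trade-off for Large Margin Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that guide a search are commonly trained by running the same search that will decode with them. We determine how much search training needs, and how much of it can be moved to decoding. Suppose outputs are binary strings of length $T$ and features have diameter $R$. Suppose also that some linear model, with margin $\gamma$, keeps the correct prefix among the $b$ best at every depth and ranks the correct output first. For a decoder that returns $2^s$ candidates, the worst-case number of node expansions needed to train to error $\varepsilon$ is
$$\frac{R^2}{\gamma^2\varepsilon}\cdot\frac{T\,b^{1-s/T}}{(s+1)^2},$$
up to polylogarithmic factors. This holds when $s<T$, $\log_2 b$ divides $T$, and both $R^2/\gamma^2$ and $\varepsilon^{-1/2}$ exceed a constant times $s+1$. The lower bound covers all learners and decoders. The upper bound comes from training on short windows of randomly thinned search spaces. We also give a worst-case counterexample to a conjecture of Daumé and Marcu on mismatched beams.

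## 1. Introduction

The Learning as Search Optimization (LaSO) framework of Daumé and Marcu (2005) rests on one recommendation: train with the search that will be used for decoding. The evidence for it was a table of accuracies, indexed by training beam and decoding beam, with a strong diagonal. The recommendation is expensive, since it multiplies the number of examples by the cost of decoding. It is natural to ask whether a better learner could avoid this cost, or whether a stronger decoder could make up for cheaper training.

We answer both questions in the worst case, for separable data on binary search trees, with cost measured in node expansions. If the decoder must return one output, the product of sample size and decoding cost cannot be improved by more than a constant. If it may return a list, training can be cheaper, and we find the rate of exchange up to polylogarithmic factors. The leading term is a power law. A list of size $|\mathcal Y|^{\theta}$, where $\mathcal Y=\{0,1\}^T$, reduces the necessary training beam from $b$ to about $b^{1-\theta}$.

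We then turn to learners with a fixed beam. One missing slot can leave every decoder at chance, even after exponentially many examples. Widening an ordinary beam by one slot after training can do the same, even on data with neither search errors nor modeling errors.

## 2. Previous Work

Training inside beam search goes back to Collins and Roark (2004) and Daumé and Marcu (2005). Xu and Fern (2007) gave a counterexample to the original LaSO convergence claim and proved convergence under stronger margin conditions; see also Xu et al. (2009). Our separability assumption is essentially their *beam margin*. Later analyses bound updates (Huang et al., 2012) or regret (Negrinho et al., 2018) for a search that is the same in training and decoding. The effect of the training beam has been studied experimentally (Wiseman & Rush, 2016; Negrinho et al., 2020). Dalal et al. (2026) analyze how a noisy scorer makes wide beams harmful.

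A second line of work counts examples or mistakes. It includes bounds for learned heuristics (Sakaue & Oki, 2022), for list prediction (Moran et al., 2023), and for decoders that make several attempts (Joshi et al., 2025; Chen et al., 2025). These bounds do not charge the learner for searching inside an example.

Jones (2021) measured a trade-off between training and test-time computation in the game of Hex and found it linear on logarithmic scales. Levi (2026) derives a trade-off between training samples and repeated attempts in a solvable linear model. We know of no earlier result giving the optimal trade-off, over all learners, between the search done in training and the search done in decoding.

## 3. The Cost of Search Optimization

### 3.1 Search

An input $x$ determines a *search tree*: a prefix-closed set of binary strings of length at most $T$. Dead ends are allowed. Each node $v$ has features $\Phi(x,v)\in\mathbb R^d$, and features of nodes at equal depth are within Euclidean distance $R$. *Expanding* a node returns its children and their features. The correct output $y$ is a node of depth $T$, and $y_t$ is its prefix of length $t$. All nodes that are not prefixes of $y$ are *wrong*.

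Given a unit vector $w^*$ and $\gamma>0$, a wrong node $v$ of depth $t$ is a *rival* if
$$w^*\cdot\Phi(x,v)>w^*\cdot\Phi(x,y_t)-\gamma .$$
A distribution over pairs $(x,y)$ is *$(b,\gamma)$-separable* if, for some $w^*$, every example has fewer than $b$ rivals at each depth and none at depth $T$. Beam search of width $b$ with $w^*$ is then always correct. We write $M=R^2/\gamma^2$ and assume $M\ge1$.

### 3.2 Learners and Decoders

A *learner* draws independent examples. With each it receives $y$ and the features along the path to $y$. It may expand any node it has seen, in any example and in any order. It may use randomness and unlimited computation. Its *cost* is the maximum, over runs, of the number of examples plus the number of expansions.

The learner returns a *decoder*, which maps a new input to a list of at most $S$ outputs. The decoder can no longer expand the training inputs. Unless we say otherwise, it may inspect the whole tree of the new input. Ordinary prediction is the case $S=1$. Longer lists are useful when a goal test can recognize the answer.

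The *error* is the probability, over training and a fresh example, that the list omits $y$. Let $Q^*(S,\varepsilon)$ be the least cost at which, in every dimension $d$, some learner has error at most $\varepsilon$ on all $(b,\gamma)$-separable distributions.

### 3.3 The Trade-off

**Theorem 1.** *Let $b=2^h$, where $h\ge1$ divides $T$, and let $S=2^s$ for an integer $0\le s<T$. Assume $M\ge256(s+1)$ and $0<\varepsilon\le 1/(16(s+1)^2)$. Put*
$$Q_0=\frac{M\,T\,b^{1-s/T}}{\varepsilon\,(s+1)^2},\qquad \Lambda=\log_2\frac{bTM}{\varepsilon}.$$
*Then, for an absolute constant $C$,*
$$2^{-17}\,Q_0/h\;\le\;Q^*(S,\varepsilon)\;\le\;C\Lambda^6\,Q_0 .$$

A longer list helps in two ways. The factor $b^{1-s/T}=b\,S^{-h/T}$ is a power law in $S$. The factor $(s+1)^{-2}$ is a further saving, available even when $s$ is too small for the power law to matter. The proof also gives two corollaries. The first has no logarithmic slack.

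**Corollary 2.** *If $b=2^h\ge2$, $T\ge2h$, $M\ge256$ and $\varepsilon\le1/16$, then $Q^*(1,\varepsilon)=\Theta(MbT/\varepsilon)$.*

The second measures both training and decoding in expansions.

**Corollary 3.** *Fix an integer $H\ge2$, put $\alpha=1/H$, and fix $\beta\in(\alpha,1)$. Let $T$ grow through multiples of $H$, with $b=2^{\alpha T}$, and with $M\ge256H$ and $1/\varepsilon\ge16$ at most polynomial in $T$. Require the decoder to generate $y$ within $2^{\beta T}$ expansions, with probability at least $1-\varepsilon$. The least training cost is then $2^{\tau T\pm O(\log T)}$, where*
$$\tau=\frac{\alpha\,(1-\beta)}{1-\alpha}.$$

The optimal exponents thus lie on the straight line from LaSO $(\tau=\beta=\alpha)$ to exhaustive search without learning $(\tau=0,\ \beta=1)$. For $\alpha=1/2$, the product of the two costs is $|\mathcal Y|$, up to factors polynomial in $T$.

The rest of this section gives the ingredients. All proofs are in the appendices.

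### 3.4 Parameter Updates

A *pruner* of width $m$ receives the children of the current beam. It keeps $m$ of them at depths below $T$ (all, if there are fewer), and one at depth $T$. Ties are broken lexicographically. It *errs* if it drops the correct node, and only then may its state be updated.

A *LaSO pass* runs beam search from the root. After an error at depth $t$ it updates the pruner, resets the beam to $\{y_t\}$, and continues. The *LaSO perceptron* is the pruner that ranks nodes by $w\cdot\Phi$, starting from $w=0$. Its update adds $\Phi(x,y_t)$ and subtracts the mean feature vector of the nodes kept.

**Lemma 4.** *Suppose every candidate set contains at most $r$ rivals, and none at depth $T$.*

*(a) (Xu & Fern, 2007.) Let $\lambda\ge0$. If no rival outscores the correct node under $w^*$ by more than $\lambda\gamma$, the LaSO perceptron of width $m>r(1+\lambda)$ is updated at most $M/(1-r(1+\lambda)/m)^2$ times.*

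*(b) For $r\ge1$, some pruner of width $4r$ is updated at most $6M$ times.*

We state our upper bounds for the pruner of part (b). It is economical in expansions, but its computation is exponential in $M$. It can be replaced throughout by the perceptron of width $\lceil2r(1+\lambda)\rceil$, which is computationally efficient. This multiplies the cost by $O(1+\lambda)$, and $\lambda=R/\gamma$ is always valid. The perceptron therefore attains the exponents of Corollary 3. Our lower bounds hold with $\lambda=0$, so for bounded $\lambda$ LaSO itself attains the optimal cost in Corollary 2.

### 3.5 Training with Less Search

In this subsection $b=2^h$, $T=hH$ and $0<\varepsilon\le1$.

**Thinning.** Fix $g\in\{0,\dots,h\}$. Call depth $t\ge1$ *guessed* if $(t-1)\bmod h<g$. Any $h$ consecutive depths contain $g$ guessed ones, and there are $gH$ in all.

Draw an independent fair bit $\rho(v)$ for each node $v$. A *key* $\kappa$ has one bit $\kappa_t$ for each guessed depth. In the tree $x[\kappa]$, a node $v$ just above a guessed depth $t$ retains only the child ending in $\rho(v)\oplus\kappa_t$, if that child exists. Exactly one key retains $y$, and we write $x^\circ$ for the resulting tree. The learner knows this key. The decoder can try all $2^{gH}$ of them.

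A rival that left the correct path long ago is unlikely to survive thinning. Rivals that left it recently are few, because the thinned tree branches slowly.

**Lemma 5.** *Suppose $(x,y)$ has fewer than $b$ rivals at each depth. For any integer $q\ge1$, with probability at least $1-eT2^{-q}$, the tree $x^\circ$ has at most $(q+1)2^{h-g}$ rivals at each depth.*

From now on we set
$$q=\lceil\log_2(52eTM/\varepsilon^2)\rceil,\qquad r=(q+1)2^{h-g},\qquad m=4r. \tag{1}$$

**Proposition 6.** *On $(b,\gamma)$-separable data, LaSO passes over thinned trees give error at most $\varepsilon$ at cost $O(mMT/\varepsilon)$. The decoder lists at most $2^{gH}$ outputs and makes at most $2^{gH}mT$ expansions.*

**Screening.** The second saving comes from a decoder that repairs a few errors itself. The learner then needs only the examples with many errors. Each of these yields many updates, and each can be detected by inspecting a small part of it. The two effects multiply.

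Let $J\le\min(T,M)$ be a power of two, and let $T'$ be the least power of two with $T'\ge T$. A *window* is a dyadic interval $(t_0,t_1]\subseteq(0,T']$ whose length is between $1$ and $T'/J$. It is *bad* if beam search on $x^\circ$, started from $\{y_{t_0}\}$ with the current pruner, drops $y_t$ at some depth $t_0<t<\min(t_1,T)$. Windows of length one are never bad.

To *screen* an example, divide the windows of each length into consecutive groups of $J$. Test one window from each group, chosen uniformly and independently.

A *script* consists of a mode and at most $2J$ pairs (depth, index of a candidate). At each listed depth the beam is replaced by the indicated candidate alone. In *update mode*, a private copy of the pruner is also updated as if that candidate were correct. In *restart mode* it is left unchanged. Runs with an inapplicable instruction are abandoned. Figure 1 shows the algorithms.

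```
Algo Train(g, J)
  for each of n examples (x, y) do
     save the state of the pruner
     thin x to get x°, and screen x°
     if a tested window is bad and at most 6M updates have been made then
        make a LaSO pass over x°
        if the pass made no update then update on the error in that window
  return a saved state chosen uniformly at random

Algo Decode(x, state)
  draw the bits ρ
  for each key κ and each script do
     run beam search on x[κ] from state, following the script
     add its output, if any, to the list
```
*Figure 1. Training and decoding with thinning and screening.*

**Proposition 7.** *On $(b,\gamma)$-separable data, with $n=\lceil12M/(J\varepsilon)\rceil$, the algorithms of Figure 1 have error at most $\varepsilon$, list size at most $2^{gH}(4mT)^{2J}$, and training cost*
$$O\!\left(mMT\left(\frac{\log 2T}{\varepsilon J^2}+1\right)\right).$$

### 3.6 The Lower Bound

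The hard trees have $J$ stages. Each stage fans out to $b$ nodes with identical features, of which only $2^g$ can be continued. The features along the correct path reveal essentially nothing about $w^*$. To learn, one must find a wrong continuation, and that takes about $b/2^g$ tries. A decoder that has learned nothing faces $2^{gJ}$ equally likely outputs.

**Proposition 8.** *Let $b=2^h$. Let $1\le g\le h$, $J\ge1$ and $\ell\ge0$ be integers with $J(h+\ell)\le T$, and assume $M\ge256J$ and $\varepsilon\le1/16$. Suppose the decoder either*

*(i) lists at most $2^{gJ-1}$ outputs, or*

*(ii) makes at most $2^{gJ+h-g-3}$ expansions and lists only nodes it has generated.*

*Then attaining error at most $\varepsilon$ on all $(b,\gamma)$-separable distributions, in every dimension, requires cost at least*
$$\frac{M\,2^{h-g}\,(\ell+1)}{2^{15}\,J\,\varepsilon}.$$
*The hard distributions have dimension $O(M(T+\log(M/\varepsilon)))$, and in them no rival outscores the correct node.*

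## 4. Effect of Beam Size

So far the learner could divide its expansions among examples as it liked. We now limit its search in each example. A learner has *width $m$* if it expands at most $m-1$ wrong nodes at each depth of each example. One LaSO pass per example with a beam of $m$ has width $m$. In this section, "LaSO" means the perceptron trained in this way, returning the weights it held before a uniformly random example.

Daumé and Marcu (2005, Section 4.3) conjectured that a mismatch between the two beams is harmless once search contributes no more loss than the model does.

**Theorem 9.** *Let $m,L,n\ge1$ be integers, $0<\delta<1/2$ and $M\ge512$. Put $c=\lceil\log_2m\rceil+1$ and $\eta=n(1-1/m)^L+\delta$. In dimension $O(\log(n/\delta))$, the following hold for every learner of width $m$ that uses $n$ examples.*

*(a) Let $T=2Lc+1$ and $S=1$. Whatever decoder the learner returns, its error is at least $1/2-\eta$ on some $(m+1,\gamma)$-separable distribution in which no rival outscores the correct node. On every distribution of this kind, LaSO with both beams equal to $m+1$ has error at most $(m+1)^2M/n$.*

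*(b) Let $T=Lc+1$, and suppose the learner returns a scoring function of the feature vector, linear or not. There is a $(1,\gamma)$-separable distribution on which beam search with that function has error at least $1/2-\eta$ at every width greater than $m$. On the same distribution, LaSO with both beams equal to $m$ has error at most $M/n$.*

For fixed $m$, the term $\eta$ can be kept small until $n$ is exponential in $T$. The trees in the proof have only two complete outputs, so error $1/2$ is chance.

Part (a) locates the necessary training width exactly for this class of distributions. In part (b), $w^*$ is correct under greedy search, exact search and every beam in between. There is no loss of either kind, and yet no training rule of width $m$ can make a wider beam safe. Read as a worst-case statement, the conjecture is therefore false.

## 5. Summary and Discussion

For single predictions, the LaSO recommendation is optimal in the worst case: training must cost the sample size times the cost of the search. When candidates can be checked, work can be moved from training to decoding at the rate given by Theorem 1.

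Several ingredients have antecedents. Lemma 4(b) combines weighted majority (Littlestone & Warmuth, 1994) with the splitting of a learner into weighted copies (Auer & Long, 1999). Scripts in update mode enumerate the mistakes of an online learner, as in Ben-David et al. (2009), and resemble limited discrepancy search (Harvey & Ginsberg, 1995). Guessing part of a solution and searching for the rest is familiar from exact exponential algorithms (Fomin et al., 2016). Here the guesses serve to reduce the cost of *learning*. The lower bound exploits the difficulty of learning from positive examples alone (Natarajan, 1987).

The results assume exact separability, a unique correct path, and a margin condition on whole levels of the tree. The last is stronger than the mere success of beam search. The lower bounds are worst-case and treat the search space as a black box, so they do not rule out cheaper training on a particular task. It remains open to close the polylogarithmic gap in Theorem 1 and to extend the trade-off to noisy data.

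## Appendix A. Proofs of the Upper Bounds

**Proof of Lemma 4.** We use the argument of Novikoff (1962). Suppose $w$ starts at zero and each update adds a vector $\Delta$ with $\|\Delta\|\le R$, $w\cdot\Delta\le0$ and $w^*\cdot\Delta\ge\gamma'>0$. After $u$ updates, $u\gamma'\le\|w\|\le R\sqrt u$, so $u\le R^2/\gamma'^2$.

(a) At an error, every kept node is wrong and scores at least as high as $y_t$ under $w$. Hence $w\cdot\Delta\le0$, and $\|\Delta\|\le R$. If $t<T$, at most $r$ of the $m$ kept nodes are rivals, so $w^*\cdot\Delta\ge((m-r)\gamma-r\lambda\gamma)/m$. If $t=T$, then $w^*\cdot\Delta\ge\gamma$.

(b) At depth $T$ use a separate perceptron, which is updated at most $M$ times. For the other depths maintain a committee of weight vectors with masses. Initially it contains only the zero vector, with mass 1. Each member votes, with its mass, for its $2r$ best candidates. The $4r$ candidates with the largest vote are kept.

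At an error, replace each member $w$ that did not vote for $y_t$ by the $2r$ vectors $w+\Phi(x,y_t)-\Phi(x,v)$, where $v$ ranges over the nodes it voted for. Each new vector gets a fraction $1/(4r)$ of the mass of $w$.

Let $W$ be the total mass before the update. The votes sum to $2rW$, and $4r$ other nodes have at least the vote of $y_t$. So the vote of $y_t$ is below $W/2$. The remaining mass is halved, which leaves a total of at most $3W/4$.

Call a member *sound* if none of the updates that produced it used a rival. A sound member has had at most $M$ updates. When a sound member is replaced, at least $r$ of its successors are sound, and they carry at least a quarter of its mass. Hence
$$\sum_{\text{sound }w}\operatorname{mass}(w)\,4^{\operatorname{updates}(w)}\ge1$$
at all times, and the total mass is at least $4^{-M}$. The committee is therefore updated at most $M\ln4/\ln(4/3)<5M$ times. ∎

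**Proof of Lemma 5.** The key that retains $y$ depends only on the bits $\rho(y_t)$. Condition on these. The choices made at wrong nodes are then independent and uniform.

In the thinned tree, a node has at most $2^{h-g}$ descendants at any given distance up to $h$. This settles the depths $t\le h$. For $t>h$ it shows that at most $2^{h-g}$ surviving rivals of depth $t$ lie below $y_{t-h}$.

For each wrong node $u$ of depth $t-h$ in the original tree, let $Z_u$ be $2^{g-h}$ times the number of rivals of depth $t$ joined to $u$ by retained edges. These variables lie in $[0,1]$. They are independent, since they depend on disjoint subtrees of wrong nodes. Each rival below $u$ is joined to it with probability $2^{-g}$. So $Z=\sum_uZ_u$ has $\mathbb EZ\le2^{g-h}\,b\,2^{-g}=1$.

Since $2^z\le1+z$ on $[0,1]$, we have $\mathbb E\,2^Z\le\prod_u(1+\mathbb EZ_u)\le e$. Thus $\Pr[Z>q]\le e2^{-q}$. At most $(1+Z)2^{h-g}$ rivals survive at depth $t$, and a union bound over $t$ completes the proof. ∎

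Both of the following proofs use $n\le13M/\varepsilon$ examples. Let $\mathcal G$ be the event that all $n$ thinned trees have at most $r$ rivals at each depth. By Lemma 5 and (1), $\Pr[\mathcal G]\ge1-\varepsilon/4$. On $\mathcal G$ the pruner is updated at most $6M$ times.

**Proof of Proposition 6.** Take $n=\lceil12M/\varepsilon\rceil$. Make a LaSO pass over each thinned example, and return the state held before a uniformly random example. The decoder draws $\rho$ and runs beam search on $x[\kappa]$ for every key $\kappa$.

The decoder lists $y$ whenever a pass over $x^\circ$ from its state would make no update. Each example, with its thinning bits, is independent of the state that precedes it. So the error is at most the expected fraction of training examples that cause an update. This is at most $6M/n+\varepsilon/4\le\varepsilon$. Each search makes at most $mT$ expansions. ∎

**Proof of Proposition 7.** Given a state, call a thinned example *hard* if it has at least $J$ bad windows and a LaSO pass over it would make more than $2J$ updates.

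*The decoder succeeds on every example that is not hard.* Consider the key that retains $y$. If the pass makes at most $2J$ updates, a script in update mode reproduces it and ends at $y$.

Otherwise, fewer than $J$ windows are bad. Start with the $J$ longest windows and repeatedly split a bad one into its halves. Each split uses a different bad window. We end with a partition of $(0,T']$ into fewer than $2J$ windows, none bad. For each of these with $t_0<T$, search from $y_{t_0}$ has $y_{\min(t_1,T)}$ among its candidates. The script in restart mode that selects these nodes ends at $y$.

*Error.* Suppose an example is hard, and let $z_i$ be the number of bad windows in the $i$th group. Screening misses all of them with probability $\prod_i(1-z_i/J)\le e^{-1}<1/2$.

On $\mathcal G$, the limit on updates in Figure 1 never intervenes, and each detected hard example causes more than $2J$ updates. So at most $3M/J$ hard examples are detected on $\mathcal G$. The expected number of hard examples is therefore at most $2(3M/J+n\varepsilon/4)$. As in the previous proof, the error is at most this number divided by $n$, which is at most $\varepsilon$.

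*List size.* There are at most $2m$ candidates at each depth. So there are at most $2(2mT+1)^{2J}\le(4mT)^{2J}$ scripts, and each pair of a key and a script gives at most one output.

*Cost.* The tested windows of one length have total length $T'/J\le2T/J$, and there are at most $\log_2T+2$ lengths. Each full pass is accompanied by at least one update, so there are at most $6M+1$ of them. The cost is at most
$$n\left(1+\frac{2mT(\log_2T+2)}{J}\right)+(6M+1)\,mT .$$
Since $n\le13M/(J\varepsilon)$ and $J\le T$, this has the stated order. ∎

## Appendix B. Proof of Proposition 8

By scaling, assume $R=2$. Put
$$a=2^g,\qquad k=2^{h-g},\qquad p=8\varepsilon\le\tfrac12,\qquad N=\Big\lfloor\frac M{256J}\Big\rfloor\ge\frac M{512J}.$$
It suffices to show that a learner of cost at most $Q=\lfloor Nk(\ell+1)/(64\varepsilon)\rfloor$ has error above $\varepsilon$ on some separable distribution. Let $D$ be the least integer with $(Q+1)2^{T+2}e^{-D/512}<\varepsilon$. The dimension will be $NJD$, which has the stated order.

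**Hiding a direction.** Let $\sigma\in\{\pm1\}^D$, and let $U$ be a finite set with one marked element $u^*$. We draw vectors $\varphi(u)\in\{\pm1\}^D$ for $u\in U$. Independently for each coordinate $\iota$:

1. Draw $\varphi_\iota(u^*)$ uniformly.
2. Set $z_\iota=\varphi_\iota(u^*)$ or $z_\iota=-\sigma_\iota$, each with probability $1/2$.
3. Independently for each $u\ne u^*$, set $\varphi_\iota(u)=z_\iota$ with probability $3/4$, and $\varphi_\iota(u)=-z_\iota$ otherwise.

This has three properties.

**(F1)** The vector $\varphi(u^*)$ is generated without using $\sigma$.

**(F2)** For fixed $\sigma$, the mean of $\sigma\cdot\varphi(u)/D$ is $0$ for $u=u^*$ and $-1/4$ for $u\ne u^*$. By Hoeffding's inequality, it deviates from its mean by more than $1/16$ with probability at most $2e^{-D/512}$.

**(F3)** If $\sigma$ is uniform, the joint law of $(\varphi(u))_{u\in U}$ does not depend on which element is marked. Indeed, $z_\iota$ is then uniform, and given $z_\iota$ the sign $\varphi_\iota(u^*)$ equals it with probability $3/4$. So, given $z_\iota$, all the signs $\varphi_\iota(u)$ are independent and identically distributed.

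**The trees.** The root is the *junction* of stage 0. A junction $u$ of stage $j-1<J$ has $b$ *doors*, the strings $u\zeta0^\ell$ with $\zeta\in\{0,1\}^h$. All proper prefixes of these doors belong to the tree. The first $g$ bits of $\zeta$ divide the doors into $a$ groups of size $k$.

In each group one door, chosen uniformly and independently, is *open*. It belongs to the tree and is a junction of stage $j$. The other doors do not belong to the tree. Junctions of stage $J$ are extended by zeros to depth $T$.

The output $y$ is uniform among the $a^J$ nodes of depth $T$. Junctions on its path are *true* and the others are *false*. With probability $p$ the example is *active* and is left as it is. Otherwise all false junctions are deleted, together with their subtrees.

**The features.** The unknown parameter $\sigma$ consists of vectors $\sigma_{ij}\in\{\pm1\}^D$ for $1\le i\le N$ and $1\le j\le J$. The feature space has a block of $D$ coordinates for each pair $(i,j)$. Each example has a uniformly random *type* $i$.

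Independently for each stage $j\ge1$, apply the procedure above with $\sigma_{ij}$ to the junctions of that stage, marking the true one. A junction $u$ gets the features $\varphi(u)/\sqrt D$ in block $(i,j)$ and zeros elsewhere. The root gets the zero vector. Every other node inherits the features of the last junction on its path. Call the resulting distribution $P'_\sigma$.

**Separability.** Let $P_\sigma$ be $P'_\sigma$ conditioned on no deviation in (F2) exceeding $1/16$. There are at most $2^{T+1}$ junctions, so the two distributions are within total variation distance $2^{T+2}e^{-D/512}$.

Take $w^*=\sigma/\sqrt{NJD}$. Under $P_\sigma$, a node whose last junction is false scores below the correct node of its depth by at least $1/(8\sqrt{NJ})$. This is at least $\gamma$, because $256NJ\le M=4/\gamma^2$. A node whose last junction is true ties with the correct node. There are at most $b$ such nodes at each depth, counting the correct one, and at depth $T$ there is only $y$. So $P_\sigma$ is $(b,\gamma)$-separable, and no rival outscores the correct node.

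Training and testing use at most $Q+1$ examples. By the choice of $D$, it suffices to prove that the error under $P'_\sigma$, averaged over uniform $\sigma$, is at least $2\varepsilon$.

**What the learner finds.** A *side door* is a door of a true junction, in a group that $y$ does not use. It is *tried* when its parent is expanded. The learner can see a false junction only after trying an open side door. Call type $i$ *exposed* if this happens in some example of type $i$.

If $\ell\ge1$, trying a side door takes $\ell$ expansions that serve no other door. If $\ell=0$, one expansion tries at most two doors. In both cases at most $2Q/(\ell+1)$ side doors are tried in total.

Draw $Q$ examples in advance, and consider the $\nu$th. Condition on $\sigma$, the learner's coins, the other examples, and the inactive version of this example. Given all this, the example is active with probability $p$. If it is active, each side door is open with probability $1/k$.

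Let $X_\nu$ be the number of its side doors that the learner tries when it is inactive. The runs on the active and inactive versions agree until one of these $X_\nu$ doors turns out to be open. So an open side door is found in this example with probability at most $pX_\nu/k$. On the other hand, the expected number of side doors tried in it is at least $(1-p)X_\nu\ge X_\nu/2$. Taking expectations and summing over $\nu$,
$$\mathbb E[\text{number of exposed types}]\le\frac{2p}{k}\cdot\frac{2Q}{\ell+1}\le\frac N2 . \tag{2}$$

**What the decoder knows.** Generate the examples from $\sigma$ and independent coins. By (F1), the vectors $\sigma_{i1},\dots,\sigma_{iJ}$ affect only false junctions of type $i$ and the nodes below them. If a run does not expose $i$, changing these vectors leaves the run unchanged. Hence, given the learner's coins and observations in such a run, these vectors are still uniform and independent.

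Now take an active test example of an unexposed type. Apply (F3) at each stage. Given the entire tree and all its features, $y$ is uniform among the $a^J$ nodes of depth $T$. In case (i) the decoder therefore succeeds with probability at most $1/2$.

In case (ii), its success probability is at most $a^{-J}$ times the expected number of stage-$J$ junctions that it generates. Fix a group of doors in the last stage, and condition on everything except the position of its open door. Until it finds that door, the decoder tries a fixed sequence of $f\le k$ doors of the group. It finds the open one with probability $f/k$. Its expected number of tries is at least
$$\sum_{u=0}^{f-1}\Big(1-\frac uk\Big)\ge\frac f2 .$$
So the probability of finding the door is at most $2/k$ times the expected number of tries. One expansion tries at most two doors. Summing over groups, $a^Jk/8$ expansions generate at most $a^J/2$ final junctions in expectation. Again the success probability is at most $1/2$.

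By (2), the test example is active and of an unexposed type with probability at least $p/2$. The error is therefore at least $p/4=2\varepsilon$. ∎

## Appendix C. Proofs of Theorem 1 and Its Corollaries

**Proof of Theorem 1.** Write $H=T/h$, so that $2^{h-s/H}=b^{1-s/T}$.

*Lower bound.* Apply Proposition 8(i) with
$$J=\min(s+1,H),\qquad g=\lceil(s+1)/J\rceil,\qquad \ell=\lfloor T/J\rfloor-h .$$
Then $\ell\ge0$ and $S\le2^{gJ-1}$. Either $g=1$ or $g=\lfloor s/H\rfloor+1$. In both cases $g\le h$ and $2^{h-g}\ge b^{1-s/T}/2$. Since $u-h+1\ge u/h$ for $u\ge h$, we have $\ell+1\ge T/(2Jh)$. The cost is thus at least
$$\frac{MTb^{1-s/T}}{2^{17}hJ^2\varepsilon}\ge\frac{2^{-17}Q_0}{h}.$$

*Upper bound.* Put $K=\log_2(16(q+1)bT)$. Then $K\ge\log_2(4mT)$ for every $g$, and $q$, $K$ and $h$ are all $O(\Lambda)$.

If $s<2Kh$, use Proposition 6 with $g=\lfloor s/H\rfloor$. The list has size at most $S$. The cost is $O(\Lambda MTb^{1-s/T}/\varepsilon)$. This is $O(\Lambda^5Q_0)$, because $(s+1)^2=O(\Lambda^4)$.

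If $s\ge2Kh$, use Proposition 7. Take $g=\lfloor s(1-1/h)/H\rfloor$, and let $J$ be the largest power of two not exceeding $s/(2Kh)$. Then $J\le s\le\min(T,M)$. The logarithm of the list size is at most $gH+2JK\le s$. Moreover $2^{h-g}\le4b^{1-s/T}$ and $J\ge(s+1)/(8Kh)$. The cost is
$$O\!\left(\Lambda\,MTb^{1-s/T}\left(\frac{\Lambda^5}{\varepsilon(s+1)^2}+1\right)\right),$$
which is $O(\Lambda^6Q_0)$ because $\varepsilon(s+1)^2\le1$. ∎

**Proof of Corollary 2.** For the lower bound, use Proposition 8(i) with $J=g=1$ and $\ell=T-h\ge T/2$. For the upper bound, make LaSO passes over $\lceil6M/\varepsilon\rceil$ unthinned examples, using Lemma 4(b) with $r=b$. At most $6M$ examples cause an update. So the state held before a random example has error at most $\varepsilon$. ∎

**Proof of Corollary 3.** Here $h=\alpha T$, and
$$h-\frac{(\beta-\alpha)T}{H-1}=\tau T .$$
The decoder of Proposition 6 makes at most $2^{g(H-1)+h}\,T^{O(1)}$ expansions. This is within the budget for some integer $g=(\beta-\alpha)T/(H-1)-O(\log T)$. Training then costs $2^{h-g}\,T^{O(1)}=2^{\tau T+O(\log T)}$.

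For the lower bound, use Proposition 8(ii) with $J=H$, $\ell=0$, and the least $g$ such that $g(H-1)+h-3\ge\beta T$. The cost is at least $2^{h-g-3}=2^{\tau T-O(1)}$. Since $\alpha<\beta<1$, both values of $g$ lie in $[1,h]$ for large $T$. ∎

## Appendix D. Proof of Theorem 9

A *cell* is a binary tree with $m$ leaves, all at depth $c-1$. One of these leaves, chosen uniformly, has a single child, the cell's *exit*. The others are dead ends. A *gate* is a chain of $L$ independent cells, each rooted at the exit of the previous one. It spans $Lc$ levels and has at most $m$ nodes at each.

In both constructions the root has two children, each starting a *thread* that contains one node of depth $T$. The correct thread is chosen uniformly. The two final nodes get features $\varphi/\sqrt D$ from the procedure of Appendix B, with $y$ marked and a single uniform $\sigma\in\{\pm1\}^D$. As before, $R=2$. We take $D=O(\log(n/\delta))$ so large that conditioning $n+1$ examples on the concentration in (F2) changes any probability by at most $\delta$. We analyze the unconditioned process.

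**Crossing a gate.** Suppose the wrong thread contains a gate. Fix one of its cells, and condition on everything except which of its leaves has the exit. This determines whether the learner reaches the cell, and which leaves it would expand until it finds the exit. These leaves are wrong nodes of equal depth, so there are at most $m-1$ of them. Hence the learner passes a cell it has reached with probability at most $1-1/m$.

The learner therefore sees the wrong final node of some example with probability at most $n(1-1/m)^L$. If it never does, (F1) shows that $\sigma$ is uniform given its observations. By (F3), the features of the two final nodes of a test example are then independent of which thread is correct.

(a) Let the first thread be a gate followed by a path of length $Lc$. Let the second be such a path followed by a gate. All nodes of depth less than $T$ have zero features. Each depth has at most $m+1$ nodes. So the conditioned distribution is $(m+1,\gamma)$-separable with $w^*=\sigma/\sqrt D$, and all rivals tie with the correct node.

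The shape of the tree is independent of which thread is correct. If no wrong final node was seen in training, any decoder errs with probability $1/2$. Averaging over $\sigma$ gives a distribution with error at least $1/2-\eta$. The bound for LaSO follows from Lemma 4(a) with $r=m$, $\lambda=0$ and width $m+1$, by the argument of Corollary 2.

(b) Let the correct thread be a path of length $Lc$, and let the wrong thread be a gate. At depths less than $T$, correct nodes have zero features, and wrong nodes have a unit vector $e_0$ in one new coordinate. Take $w^*=(\sigma/\sqrt D-e_0)/\sqrt2$. In the conditioned distribution, every wrong node is below the correct node by at least $1/(8\sqrt2)$. This is at least $\gamma$, since $M\ge512$. So there are no rivals.

Each depth has at most $m+1$ nodes, so a beam wider than $m$ prunes nothing before depth $T$. Its output is the same at all such widths. It is determined by the features of the two final nodes and their lexicographic order. If no wrong final node was seen in training, this output is wrong with probability $1/2$. Averaging over $\sigma$ again gives error at least $1/2-\eta$. The bound for LaSO follows from Lemma 4(a) with $r=0$. ∎
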